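# Byzantine-Resilient High-Dimensional Federated Learning Pays the $d/K$ Term Only Once

Claude

*Autonomous unpublished manuscript*

## Abstract

We study federated learning in $\mathbb R^d$ when $K$ clients report in each round and an adversary replaces an $\epsilon$ fraction of their reports. Data and Diggavi run a spectral outlier filter in every round, and their error contains a term proportional to $d/K$ that does not decay with time. We ask whether this term has to be paid in every round.

If the filter restarts each round, it does. For essentially every translation-equivariant aggregation rule, the adversary can induce a squared bias of order $\epsilon d/K$ times the per-direction variance. We then give a polynomial-time filter that carries one matrix from round to round and pays the term only once. It uses no client identities or client state, tolerates any $\epsilon<1/2$, and needs only second moments.

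With acceleration, this filter attains the optimal Byzantine-free rates for convex and strongly-convex objectives, up to an unavoidable floor set by the variance in the worst *single direction*. The bounds hold with high probability, and they contain no logarithmic factors once $\epsilon K$ is at least logarithmic in the number of rounds. The main tool is an incremental matrix concentration result.

## 1 Introduction

In federated learning (FL), a server trains a model on data held by $R$ clients, with the goal of solving

$$
\min_{x\in\mathbb R^d}\Big(F(x)\triangleq\frac1R\sum_{i=1}^RF_i(x)\Big).\tag{1}
$$

In each round it sends a point to $K$ clients, who run local iterations and report their accumulated gradients. Some reports are Byzantine. Typically $K\ll d$, and a client may never be seen twice, so the server cannot judge clients by their past behavior.

Two measures of the honest noise matter. One is its variance $\nu^2$ in the worst direction. The other is its total variance $r\nu^2$, where the *effective dimension* $r$ can be as large as $d$. The appeal of high-dimensional robust statistics is that corruption should cost $\epsilon\nu^2$ in squared error, rather than $\epsilon r\nu^2$.

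Data and Diggavi [DD20] brought these methods to FL with local iterations and client sampling. Their filter looks for a large subset of reports whose covariance has a small top eigenvalue. With only $K$ reports, however, even the honest covariance can have top eigenvalue of order $\nu^2(1+d/K)$. The adversary can hide under this eigenvalue in every round, and the factor $1+d/K$ survives in the final error. This suggests our question.

> *Must the $d/K$ term be paid in every round? Or can the server remove it without contacting more clients and without slowing down?*

### 1.1 Related Work

**Bounds in total variance.** Allouah et al. [AFG+24] analyze local steps with client sampling and improve on [DD20]. In our notation their error floor is $O(\epsilon r\nu^2)$. The accelerated methods of [SPY+25, GDH26] also measure noise or heterogeneity in the Euclidean norm. With persistent clients, one can exploit each client's history [AAL18, KHJ21, KDXL23], which is unavailable here.

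**Bounds in directional variance.** Spectral filters are applied separately at each step in [DD20, ZWP+23]. The best single-round estimators have squared error $O(\epsilon\nu^2+r\nu^2/K)$ [DL22, DKP20], and the second term then enters the floor. One can shrink that term by holding the model fixed while many reports are pooled, as in the streaming methods of [DKPP22]. This multiplies the cost of every optimization step.

The closest statistical result is due to Gao et al. [GLZW25]. From $m$ contaminated samples and on a domain of diameter $D$, they obtain excess risk $\widetilde O(D\nu(\sqrt\epsilon+\sqrt{d/m}))$ for smooth convex objectives. Their method evaluates all $m$ sample gradients at every step. For nonsmooth objectives, the Lipschitz constant also enters their $\sqrt\epsilon$ term. Our method uses each report once, replaces $d$ by $r$, and keeps the Lipschitz constant out of the floor. Their adversary is stronger in two respects: it sees all samples in advance, and it has a single overall budget.

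**Techniques.** We use the following known ideas.

- The barrier method is from [BSS12], and its soft-edge form is from [SV13]. It is used in [CSV17] to select well-concentrated samples, which is the type of lemma on which [DD20] rests.
- Smoothed top eigenvalues are used for filtering in [DHL19]. Making a filter convex through a matrix of weights goes back to [SCV18].
- Splitting an error into a known moving direction and an unknown fixed direction appears in [AAL18].
- We also use Frequent Directions [Lib13] and accelerated stochastic approximation with restarts [Lan12, GL13].
- Our lower bound correlates outliers with honest noise, in the spirit of [CHL+23].

### 1.2 Our Contributions

1. **Restarting the filter makes the term real.** Every translation-equivariant rule with at most linear growth has a floor $\Omega(\epsilon\nu^2d/K)$. Server momentum, acceleration and averaging do not remove it (Theorem 2).

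2. **A filter with memory pays the term once.** We bound the *sum* of the retained covariances over all rounds. Over $n$ rounds, the total squared error in any fixed, unknown direction is then $O(n\epsilon\nu^2+r\nu^2/K)$ for unbiased reports (Theorem 3). The gradients in different rounds may be unrelated and adaptively chosen.

3. **The resulting rates are optimal.** For unbiased reports and a strongly-convex objective with initial gap $\Delta$, the suboptimality after $N$ rounds is
$$
O\Big(\Delta e^{-N\sqrt{\mu/L}/13}+\frac{r\nu^2}{\mu KN}+\frac{\epsilon\nu^2}{\mu}\Big).
$$
We also treat smooth and nonsmooth convex objectives, and non-convex ones (Theorem 1).

### 1.3 Paper Organization

Section 2 gives the model and the main results. Section 3 presents the filter and the matrix concentration result. Sections 4 and 5 prove convergence, and Section 6 proves the lower bound. Two calculations are deferred to the appendices.

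### 1.4 Notation

We write $[n]=\{1,\dots,n\}$. Vector norms are Euclidean, and $\preceq$ is the semidefinite order. For a symmetric matrix $A$, the matrix $A_+$ is obtained by setting its negative eigenvalues to zero. The symbols $C$, $C_0$ and $O(\cdot)$ involve only absolute constants.

## 2 Problem Setup and Our Results

### 2.1 Assumptions

In round $t$ the server broadcasts a point $y_t$. Let $g_{t,1},\dots,g_{t,K}$ be the reports that the selected clients would send if all were honest, and put $\xi_{t,i}=g_{t,i}-\nabla F(y_t)$.

**Assumption 1 (Bounded moments).** There are known $\beta\ge0$, $\nu>0$ and $r\ge1$ with the following property. Conditionally on everything before round $t$ and on $\xi_{t,1},\dots,\xi_{t,i-1}$,

$$
\|\mathbb E\,\xi_{t,i}\|\le\beta,\qquad \mathbb E\,\xi_{t,i}\xi_{t,i}^T\preceq\nu^2I,\qquad \mathbb E\|\xi_{t,i}\|^2\le r\nu^2 .
$$

#### 2.1.1 Local iterations on heterogeneous data

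The setting of [DD20] assumes that $F$ is $L$-smooth, that $\|\nabla F_i-\nabla F\|\le\kappa$ everywhere, and that stochastic gradients have total variance at most $\sigma^2$. Let $\sigma_\circ^2\le\sigma^2$ bound their variance in every direction. The choice $\sigma_\circ=\sigma$ is always valid, while isotropic noise has $\sigma_\circ^2=\sigma^2/d$.

Let a client run $H$ local SGD steps from $y_t$, with batch size $b$ and any step size, projecting onto the ball of radius $\rho$ around $y_t$. It reports the average of its $H$ stochastic gradients.

*Arbitrary selection.* Take $\rho\le\kappa/L$. Then $\xi_{t,i}$ is an average of $H$ martingale differences plus a vector of norm at most $\kappa+L\rho\le2\kappa$. So Assumption 1 holds with

$$
\beta=2\kappa,\qquad \nu^2=8\kappa^2+\frac{2\sigma_\circ^2}{bH},\qquad r\nu^2=8\kappa^2+\frac{2\sigma^2}{bH}.\tag{2}
$$

*Uniform selection.* Suppose the clients are drawn independently and uniformly, and take $\rho=0$. Let $\kappa_\circ^2\le\kappa^2$ bound the top eigenvalue of the covariance of $\nabla F_i(x)$ over clients, for all $x$. Then Assumption 1 holds with

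$$
\beta=0,\qquad \nu^2=\kappa_\circ^2+\frac{\sigma_\circ^2}{bH},\qquad r\nu^2=\kappa^2+\frac{\sigma^2}{bH}.\tag{3}
$$

### 2.2 Adversary Model

The adversary knows the objectives, the algorithm, the entire history and the server's state. In each round it sees all $K$ clean reports and then replaces at most $\epsilon K$ of them by arbitrary vectors. The corrupted positions may change from round to round. The adversary does not see the randomness of future rounds. We denote the received reports by $\tilde g_{t,1},\dots,\tilde g_{t,K}$.

### 2.3 Main Results

Fix $\epsilon'>0$ such that $\delta:=\epsilon+\epsilon'<\frac12$, and define

$$
\chi=\frac{\delta}{1-2\delta},\qquad \Gamma_n=\beta^2+\chi\nu^2\Big(1+\frac{r}{\epsilon'Kn}\Big).
$$

The main case is $\epsilon'=\Theta(\epsilon)$ with $\delta$ bounded away from $\frac12$. There,

$$
\Gamma_n=\Theta\Big(\beta^2+\epsilon\nu^2+\frac{r\nu^2}{Kn}\Big).
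$$

**Algorithm 1 (Accelerated SGD with a cumulative filter).** The input is a point $x_0$, a number of rounds $n$ and a step size $\alpha$. Set $z_0=x_0$ and $A_0=0\in\mathbb R^{d\times d}$. For $t=1,\dots,n$:

1. Broadcast $y_t=\frac{t-1}{t+1}x_{t-1}+\frac2{t+1}z_{t-1}$ and receive $K$ reports.
2. Let $v_t$ be the unit vector along $z_{t-1}-x_0$, or $0$ if $z_{t-1}=x_0$.
3. Run Algorithm 2 (Section 3.2) on the reports, $A_{t-1}$ and $v_t$. It returns $\hat g_t$ and $A_t$.
4. Set $z_t=z_{t-1}-\alpha t\,\hat g_t$ and $x_t=\frac{t-1}{t+1}x_{t-1}+\frac2{t+1}z_t$.

Return $x_n$.

Call $F$ *$(L,G)$-smooth* if, for all $x,y$,

$$
F(x)\le F(y)+\langle\nabla F(y),x-y\rangle+\tfrac L2\|x-y\|^2+G\|x-y\|.
$$

An $L$-smooth function satisfies this with $G=0$. A convex $\frac G2$-Lipschitz function satisfies it with $L=0$, where $\nabla F$ denotes a subgradient. Let $x^*$ minimize $F$, and write $F^*=F(x^*)$ and $\Delta=F(x_0)-F^*$.

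**Theorem 1 (Convergence).** *Under Assumption 1, each of the following guarantees is achieved in at most $N$ rounds, with probability at least $1-6N\exp(-\epsilon'K/12)$.*

- ***Convex.*** *If $F$ is convex and $(L,G)$-smooth, and $\|x_0-x^*\|\le D$, then Algorithm 1 with a suitable step size returns $\hat x$ with*
$$
F(\hat x)-F^*\le C\Big(\frac{LD^2}{N^2}+\frac{GD}{\sqrt N}+D\sqrt{\Gamma_N}\Big).
$$

- ***Strongly-convex.*** *If $F$ is $L$-smooth and $\mu$-strongly convex, then Algorithm 1 with restarts returns $\hat x$ with*
$$
F(\hat x)-F^*\le4\Delta\exp\Big(-\frac N{13}\sqrt{\frac\mu L}\Big)+\frac{C\,\Gamma_N}{\mu}.
$$

- ***Non-convex.*** *If $F$ is $L$-smooth and $n\in[N]$, then gradient descent that filters $n$ pooled rounds per step produces $J=\lfloor N/n\rfloor$ points with*
$$
\frac1J\sum_{j=0}^{J-1}\|\nabla F(x_j)\|^2\le\frac{4L\Delta n}{N}+C\,\Gamma_n .
$$

For the lower bound we need two definitions. A *memoryless rule* is a measurable map $\mathrm{Agg}:(\mathbb R^d)^K\to\mathbb R^d$ that commutes with translations and satisfies $\|\mathrm{Agg}(g_1,\dots,g_K)\|\le c\max_i\|g_i\|$ for some finite $c$. Medians, trimmed means, Krum and the filter of [DD20] are examples. A *linear method* is one whose broadcast points and output are predetermined affine functions of the earlier aggregates. This allows any step-size schedule, server momentum, acceleration and iterate averaging.

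**Theorem 2 (Memoryless rules).** *Let $\epsilon K$ be an integer in $[1,K/2)$, and let the clean noise vectors be independent $\mathcal N(0,\nu^2I_d)$. For every memoryless rule, every linear method and every $N$, there are an objective $F(x)=\frac\mu2\|x-x^*\|^2$ and an attack such that*

$$
\mathbb E\,F(\hat x)-F^*\ge\frac{\epsilon\nu^2d}{4\mu K}.
$$

### 2.4 Important Remarks About Theorem 1 and Theorem 2

These remarks concern the main case.

**Approximation error.** With $T=NH$ iterations, the error term of [DD20] is of order $H\kappa^2+\frac{H\sigma^2}{b}(1+\frac dK)$. Under the same assumptions on the data, (2) gives

$$
\Gamma_N=O\Big(\kappa^2+\frac{\epsilon\sigma_\circ^2}{bH}+\frac{\sigma^2}{bKT}\Big).
$$

Under uniform selection, (3) gives the floor $O\big(\epsilon(\kappa_\circ^2+\sigma_\circ^2/(bH))\big)$. This is up to $d$ times smaller than a floor in total variance. On the instances of Theorem 2, our floor is smaller by a factor $\Omega(d/K)$ than that of any linear method with a memoryless rule.

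**Convergence rates.** In the strongly-convex case we reach the floor in

$$
O\Big(\sqrt{L/\mu}\,\log\Big(2+\frac{\mu\Delta}{\epsilon\nu^2}\Big)+\frac r{\epsilon K}\Big)
$$

rounds, so the optimization and statistical costs *add*. By Theorem 2, a memoryless rule that pools a fixed number of rounds per step needs $\Omega(d/K)$ of them to reach the same floor. That cost *multiplies* the number of steps.

For Lipschitz convex objectives, the usual analysis with $n$ pooled rounds per step incurs the terms $GD\sqrt{n/N}+D\nu\sqrt{\epsilon r/(Kn)}$. With the best $n$, these decay as $N^{-1/4}$. Theorem 1 gives $N^{-1/2}$.

For non-convex objectives pooling loses nothing. The best $n$ gives the usual SGD rate $L\Delta/N+\sqrt{L\Delta r\nu^2/(KN)}$ above the floor. We include this case for completeness.

**Optimality.** In the model of Assumption 1, with one broadcast point per round, every term of the two convex bounds matches a standard lower bound, up to constants including the one in the exponent.

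- The terms in $L$ and $G$ are needed with exact gradients in high dimension [NY83].
- The term $r\nu^2/(KN)$ is the risk of Gaussian mean estimation in $r$ dimensions.
- The term $\epsilon\nu^2$ is forced by contamination [KHJ21, GLZW25].
- The term $\beta^2$ is needed because objectives whose gradients differ by a constant vector of norm $\beta$ can generate identical reports.

**Small rounds.** Theorem 1 needs $\epsilon'K\gtrsim\log N$, whereas [DD20] needs $\epsilon'^2K\gtrsim\log N$. If $1\le\epsilon K\ll\log N$, one can merge $O(\log N)$ rounds at a time. This preserves the order of $\Gamma_N$ and replaces $N$ by $N/\log N$ in the other terms. We do not know whether this loss is necessary.

## 3 Robust Accumulated Gradient Estimation Across Rounds

We track a matrix through a smoothed version of its top eigenvalue. Let $\gamma=120\nu^2/(\epsilon'K)$. For $A\succeq0$ with eigenvalues $\lambda_1,\dots,\lambda_d$, and for $u>\lambda_{\max}(A)$, put

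$$
\Psi_A(u)=\frac ru+\sum_{j=1}^d\Big(\frac1{u-\lambda_j}-\frac1u\Big).
$$

This function decreases strictly from $+\infty$ to $0$. The *soft edge* $U(A)$ is the unique $u$ with $\Psi_A(u)=1/\gamma$. Since $\Psi_A(u)$ increases with each $\lambda_j$,

$$
U(0)=\gamma r,\qquad \lambda_{\max}(A)<U(A),\qquad A\preceq A'\ \Rightarrow\ U(A)\le U(A').\tag{4}
$$

The first part of the next theorem says that a round of honest reports raises the soft edge by only $O(\nu^2)$, whatever the matrix was before. The dimension enters the edge only through its initial value $\gamma r$.

**Theorem 3 (Estimation across rounds).** *Suppose Assumption 1 holds, and let $\beta'=\beta+2\nu\sqrt{\epsilon'}$.*

1. ***Matrix concentration.*** *Consider one round, with clean noise $\xi_1,\dots,\xi_K$. Let $A\succeq0$, and let $v,w$ have norm at most $1$, all determined before the round. With conditional probability at least $1-6e^{-\epsilon'K/12}$, there is $\mathcal S\subseteq[K]$ with $|\mathcal S|\ge(1-\epsilon')K$ such that $M=\frac1K\sum_{i\in\mathcal S}\xi_i\xi_i^T$ and $m=\frac1K\sum_{i\in\mathcal S}\xi_i$ satisfy*
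$$
U(A+M)\le U(A)+24\nu^2,\quad \max\{v^TMv,\,w^TMw\}\le12\nu^2,\quad \operatorname{tr}M\le12r\nu^2,\tag{5}
$$
$$
\max\{|\langle m,v\rangle|,\,|\langle m,w\rangle|\}\le\beta',\qquad \|m\|\le2\beta'+\nu\sqrt{12r/K}.\tag{6}
$$

2. ***Outlier filtering.*** *Run Algorithm 2 for $n$ rounds from $A_0=0$, where $y_t$ and $v_t$ are chosen arbitrarily before round $t$ and $\|v_t\|\le1$. Let $w$ with $\|w\|\le1$ be fixed before the first round; the server need not know it. With probability at least $1-6ne^{-\epsilon'K/12}$, the errors $\zeta_t=\hat g_t-\nabla F(y_t)$ satisfy*
$$
\max_{t\le n}\langle\zeta_t,v_t\rangle^2\le C_0\Gamma_n,\qquad \sum_{t=1}^n\langle\zeta_t,w\rangle^2\le C_0n\Gamma_n,\qquad \max_{t\le n}\|\zeta_t\|^2\le C_0n\Gamma_n.\tag{7}
$$

For $A=0$, part 1 gives $\lambda_{\max}(M)\le\nu^2\big(24+\frac{120r}{\epsilon'K}\big)$. The corresponding lemma in [DD20] gives order $\frac{\nu^2}{\epsilon'}(1+\frac dK)$. The subset bound of [DKP20] has an additional factor $\log r$ in the second term.

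### 3.1 Matrix Concentration

For $A\succeq0$, write $u=U(A)$ and $B=uI-A$, and let

$$
\omega=-\Psi_A'(u)=\frac r{u^2}+\operatorname{tr}(B^{-2}-u^{-2}I).
$$

**Lemma 1.** *If $x^TB^{-1}x\le\frac1{10}$, then $U(A+xx^T)\le U(A)+2x^TB^{-2}x/\omega$.*

Lemma 1 is proved in Appendix A.

Suppose $0\preceq\Sigma\preceq\nu^2I$ and $\operatorname{tr}\Sigma\le r\nu^2$. For $k=1,2$, the matrix $B^{-k}-u^{-k}I$ is positive semidefinite. Hence $\operatorname{tr}(\Sigma B^{-k})\le\nu^2\operatorname{tr}(B^{-k}-u^{-k}I)+r\nu^2u^{-k}$, that is,

$$
\operatorname{tr}(\Sigma B^{-1})\le\nu^2/\gamma,\qquad \operatorname{tr}(\Sigma B^{-2})\le\nu^2\omega.\tag{8}
$$

We now prove the first part of Theorem 3. The subset $\mathcal S$ is used only in the analysis.

**Choosing the subset.** Let $p=\epsilon'/12$, so that $\gamma=10\nu^2/(pK)$. Let $\ell=2K\beta'+\nu\sqrt{12rK}$. We decide in the order $i=1,\dots,K$ whether $i\in\mathcal S$.

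Let $B_i,\omega_i$ be the quantities above for the matrix $A+\frac1K\sum_{j\in\mathcal S,\,j<i}\xi_j\xi_j^T$. Put

$$
s_k=\sum_{j\in\mathcal S,\,j\le k}\xi_j,\qquad h_i=\frac{s_{i-1}}{\max\{\ell,\|s_{i-1}\|\}}.
$$

Note that $B_i,\omega_i,h_i$ are determined before $\xi_i$ is drawn. Include $i$ in $\mathcal S$ if and only if $Q_i\le1$, where

$$
Q_i=\frac{10}{K}\xi_i^TB_i^{-1}\xi_i+\frac p{\nu^2}\Big(\frac{\xi_i^TB_i^{-2}\xi_i}{\omega_i}+\langle\xi_i,v\rangle^2+\langle\xi_i,w\rangle^2+\langle\xi_i,h_i\rangle^2+\frac{\|\xi_i\|^2}r\Big).
$$

Write $\mathbb E_i$ for expectation given everything before $\xi_i$. By (8) and Assumption 1, each of the six nonnegative terms of $Q_i$ has conditional mean at most $p$. So $\mathbb E_iQ_i\le6p$.

**Second moments.** Let $X_i=\min\{1,Q_i\}$. Then $\mathbb E_ie^{X_i}\le e^{6(e-1)p}\le e^{11p}$. By Markov's inequality, with probability at least $1-e^{-pK}$,

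$$
(K-|\mathcal S|)+\sum_{i\in\mathcal S}Q_i=\sum_{i=1}^KX_i\le12pK.\tag{9}
$$

This gives $|\mathcal S|\ge(1-\epsilon')K$, together with the bounds on $v^TMv$, $w^TMw$ and $\operatorname{tr}M$. For $i\in\mathcal S$, Lemma 1 applies to $x=\xi_i/\sqrt K$. Therefore

$$
U(A+M)-U(A)\le\frac2K\sum_{i\in\mathcal S}\frac{\xi_i^TB_i^{-2}\xi_i}{\omega_i}\le\frac{2\nu^2}{pK}\sum_{i\in\mathcal S}Q_i\le24\nu^2 .
$$

This proves (5).

**First moments.** Let $(q_i)$ be one of the five sequences $q_i=\pm v$, $q_i=\pm w$, $q_i=h_i$. Put $Y_i=\langle\xi_i,q_i\rangle\mathbf 1\{i\in\mathcal S\}$. Then $|Y_i|\le\nu/\sqrt p$ and $\mathbb E_iY_i^2\le\nu^2$. Index $i$ is excluded with conditional probability at most $6p$, so Cauchy–Schwarz gives $\mathbb E_iY_i\le\beta+\nu\sqrt{6p}$.

Take $\lambda=\sqrt p/\nu$. Since $e^y\le1+y+y^2$ for $|y|\le1$,

$$
\mathbb E_ie^{\lambda Y_i}\le\exp\big(\lambda(\beta+\nu\sqrt{6p})+p\big).
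$$

By the maximal inequality for nonnegative supermartingales, with probability at least $1-e^{-pK}$,

$$
\max_{k\le K}\sum_{i\le k}Y_i\le K\big(\beta+(\sqrt6+2)\nu\sqrt p\big)\le K\beta'.\tag{10}
$$

Thus (9) and all five instances of (10) hold together with probability at least $1-6e^{-pK}$. The first four instances give the directional bounds in (6).

It remains to bound $\|m\|$. We show by induction that $\|s_k\|\le\ell$. If this holds for all indices below $k$, then $s_{i-1}=\ell h_i$ for all $i\le k$. The trace bound and the fifth instance of (10) give

$$
\|s_k\|^2=\sum_{i\in\mathcal S,\,i\le k}\big(\|\xi_i\|^2+2\ell\langle\xi_i,h_i\rangle\big)\le12r\nu^2K+2\ell K\beta'\le\ell^2 .
$$

Hence $\|m\|=\|s_K\|/K\le\ell/K$, which completes (6). ∎

### 3.2 Proof of the Second Part of Theorem 3

The server does not know $\nabla F(y_t)$, so it cannot center the reports. It works with their pairwise differences instead.

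**Algorithm 2 (Cumulative filter).** The input is the reports $\tilde g_1,\dots,\tilde g_K$, a matrix $A\succeq0$ and a vector $v$.

1. Find $c\in[0,1]^K$ and $W\in\mathbb R^{K\times K}$ satisfying, for all $i,j$,
$$
0\le W_{ij}\le c_i,\qquad \sum_{k}c_k\ge(1-\delta)K,\qquad \sum_kW_{ik}\ge(1-\delta)Kc_i,\tag{11}
$$
and such that $\Lambda=\frac1{2K^2}\sum_{i,j}W_{ij}(\tilde g_i-\tilde g_j)(\tilde g_i-\tilde g_j)^T$ satisfies
$$
U(A+\Lambda)\le U(A)+24\nu^2,\qquad v^T\Lambda v\le12\nu^2,\qquad \operatorname{tr}\Lambda\le12r\nu^2.\tag{12}
$$
If there is no solution, return $0$ and $A$.
2. Let $\eta$ be the $(\lfloor r\rfloor+1)$-th largest eigenvalue of $A+\Lambda$, or $0$ if $r\ge d$.
3. Return $\hat g=\sum_ic_i\tilde g_i/\sum_ic_i$ and the matrix $(A+\Lambda-\eta I)_+$.

Step 1 is a semidefinite feasibility problem. Indeed, $\Lambda$ is linear in $W$, and with $u'=U(A)+24\nu^2$ the first constraint in (12) reads

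$$
A+\Lambda\prec u'I,\qquad \operatorname{tr}(u'I-A-\Lambda)^{-1}\le\frac1\gamma+\frac{d-r}{u'}.
$$

An approximate solution suffices, since replacing $24$ and $12$ in (12) by $25$ and $13$ only changes $C_0$.

The stored matrix has rank at most $r$, so it takes at most $r$ vectors to represent. All matrices in a round act on a subspace of dimension at most $K+r$. A round therefore takes time $O(d(K+r)^2)+\mathrm{poly}(K+r)$.

**Lemma 2.** *Suppose $|\mathcal S|\ge(1-\epsilon')K$ and (5) holds. Then (11)–(12) is feasible. For every solution, the error $\zeta=\hat g-\nabla F(y)$ satisfies*

$$
\langle\zeta-m,x\rangle^2\le30\chi\;x^T(\Lambda+M)x\qquad\text{for all }x\in\mathbb R^d .
$$

*Proof.* Let $\mathcal H$ be the set of uncorrupted indices in $\mathcal S$, so $|\mathcal H|\ge(1-\delta)K$. Take $c$ and $W$ to be the indicators of $\mathcal H$ and $\mathcal H\times\mathcal H$. Then (11) holds, and

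$$
\Lambda=\frac{|\mathcal H|}{K^2}\sum_{i\in\mathcal H}\xi_i\xi_i^T-\frac1{K^2}\Big(\sum_{i\in\mathcal H}\xi_i\Big)\Big(\sum_{i\in\mathcal H}\xi_i\Big)^T\preceq M .
$$

So (12) follows from (4) and (5).

Now take any solution and any $x$. Put

$$
\phi_i=\langle\tilde g_i-\nabla F(y),x\rangle,\qquad q=x^T(\Lambda+M)x,\qquad V=\frac1K\sum_ic_i\phi_i^2.
$$

By (11), $\sum_{j\in\mathcal H}W_{ij}\ge(1-2\delta)Kc_i$ for every $i$. Hence

$$
(1-2\delta)K^2V\le\sum_i\sum_{j\in\mathcal H}W_{ij}\big(2(\phi_i-\phi_j)^2+2\phi_j^2\big)\le4K^2x^T\Lambda x+2K^2x^TMx,
$$

and so $V\le4q/(1-2\delta)$.

Let $\bar c=\frac1K\sum_ic_i\in[1-\delta,1]$. Since $\bar c\,\langle\zeta,x\rangle=\frac1K\sum_ic_i\phi_i$,

$$
\langle\zeta-m,x\rangle=(1-\bar c)\langle\zeta,x\rangle+\frac1K\sum_{i\notin\mathcal H}c_i\phi_i-\frac1K\sum_{i\in\mathcal S}\big(1-c_i\mathbf 1\{i\in\mathcal H\}\big)\langle\xi_i,x\rangle .
$$

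We bound the absolute value of each term by Cauchy–Schwarz.

- The first is at most $\delta\sqrt{V/\bar c}\le\sqrt{\delta V}$.
- The second is at most $\sqrt{\delta V}$, because at most $\delta K$ indices lie outside $\mathcal H$.
- In the third, the coefficients lie in $[0,1]$ and sum to at most $\sum_i(1-c_i)+|\mathcal S\setminus\mathcal H|\le2\delta K$. So it is at most $\sqrt{2\delta q}$.

The total is at most $(4+\sqrt2)\sqrt{\chi q}$, and $(4+\sqrt2)^2<30$. ∎

We now prove (7). Apply part 1 in each round $t$ with $A_{t-1}$, $v_t$ and $w$. By a union bound, its conclusion holds in all $n$ rounds with the stated probability. We work on this event, where every round is feasible by Lemma 2.

Step 3 of Algorithm 2 gives

$$
A_t\preceq A_{t-1}+\Lambda_t\preceq A_t+\eta_tI,\qquad \operatorname{tr}A_t\le\operatorname{tr}A_{t-1}+\operatorname{tr}\Lambda_t-r\eta_t .
$$

The first relation, with (4) and (12), gives $U(A_t)\le\gamma r+24\nu^2t$. The second gives $\sum_t\eta_t\le12\nu^2n$. Telescoping, and using (5) for $M_t$, we obtain

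$$
\sum_{t=1}^n\Lambda_t\preceq(\gamma r+36\nu^2n)I,\qquad M_t\preceq(\gamma r+24\nu^2n)I.\tag{13}
$$

Lemma 2 implies $\langle\zeta_t,x\rangle^2\le2\langle m_t,x\rangle^2+60\chi\,x^T(\Lambda_t+M_t)x$ for all $x$. Combining this with (5), (6), (12) and (13),

$$
\begin{aligned}
\langle\zeta_t,v_t\rangle^2&\le2\beta'^2+1440\chi\nu^2,\\
\textstyle\sum_t\langle\zeta_t,w\rangle^2&\le2n\beta'^2+60\chi(\gamma r+48\nu^2n),\\
\|\zeta_t\|^2&\le16\beta'^2+48r\nu^2/K+120\chi(\gamma r+30\nu^2n).
\end{aligned}
$$

Since $\epsilon'\le\chi$, the quantities $\beta'^2$ and $\chi\nu^2$ are $O(\Gamma_n)$, while $r\nu^2/K$ and $\chi\gamma r$ are $O(n\Gamma_n)$. This proves (7). ∎

## 4 Convergence Proof of the Convex and Strongly-Convex Parts of Theorem 1

Let $F$ be convex and $(L,G)$-smooth, and run Algorithm 1 with $\alpha\le1/(4L)$. Put $a_t=\alpha t$ and $P_t=\alpha t(t+1)/2$, and define

$$
\Phi_t=P_t\big(F(x_t)-F^*\big)+\tfrac12\|z_t-x^*\|^2 .
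$$

**Claim 1.** *For every $t\in[n]$,*
$$
\Phi_t\le\Phi_{t-1}-a_t\langle\zeta_t,z_{t-1}-x^*\rangle+a_t^2(\|\zeta_t\|+G)^2.
$$

This is the standard recurrence of accelerated stochastic approximation [Lan12]. We prove it in Appendix B.

Let $D\ge\|x_0-x^*\|$, and let $w$ be the unit vector along $x_0-x^*$, or $0$ if $x_0=x^*$. Assume (7) holds for this $w$. The filter was designed around the decomposition

$$
z_{t-1}-x^*=\|z_{t-1}-x_0\|\,v_t+\|x_0-x^*\|\,w .
$$

The direction $v_t$ moves but is known to the server. The direction $w$ is unknown but fixed.

Let $Z=\max\{D,\max_{t\le n}\|z_t-x^*\|\}$. The two coefficients above are at most $2Z$ and $Z$. By (7) and Cauchy–Schwarz,

$$
\sum_{t=1}^na_t|\langle\zeta_t,z_{t-1}-x^*\rangle|\le3\alpha n^2Z\sqrt{C_0\Gamma_n}\le\frac{Z^2}4+9C_0\alpha^2n^4\Gamma_n .
$$

Also by (7), $\sum_ta_t^2(\|\zeta_t\|+G)^2\le2\alpha^2n^3(C_0n\Gamma_n+G^2)$. Summing Claim 1 gives, for every $k\le n$,

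$$
\Phi_k\le E+\frac{Z^2}4,\qquad E:=\frac{D^2}2+11C_0\alpha^2n^4\Gamma_n+2\alpha^2n^3G^2 .
$$

Since $\Phi_k\ge\frac12\|z_k-x^*\|^2$ and $E\ge D^2/2$, we get $Z^2/2\le E+Z^2/4$. Hence $Z^2/4\le E$ and $\Phi_n\le2E$. Using $P_n\ge\alpha n^2/2$,

$$
F(x_n)-F^*\le\frac{2D^2}{\alpha n^2}+44C_0\alpha n^2\Gamma_n+8\alpha nG^2.\tag{14}
$$

**Convex objectives.** Take $n=N$ and

$$
\alpha=\min\Big\{\frac1{4L},\ \frac D{N^2\sqrt{\Gamma_N}},\ \frac D{GN^{3/2}}\Big\},
$$

omitting any term whose denominator is zero. Then (14) is the claimed bound.

**Strongly-convex objectives.** Here $G=0$, and we may take $D^2=2(F(x_0)-F^*)/\mu$. Let $n\ge n_0:=\lceil8\sqrt{L/\mu}\rceil$ and $\alpha=16/(\mu n^2)$, so that $\alpha\le1/(4L)$. Then (14) becomes

$$
F(x_n)-F^*\le\frac14\big(F(x_0)-F^*\big)+\frac{704C_0\Gamma_n}\mu.\tag{15}
$$

Run Algorithm 1 a total of $J=\lfloor N/(2n_0)\rfloor$ times, starting each run at the previous output. Run $j$ has length $n_j=n_0+\lfloor2^{j-J-2}N\rfloor$. The lengths sum to at most $N$.

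Since $n_j\ge2^{j-J-2}N$, we have $\Gamma_{n_j}\le2^{J-j+2}\Gamma_N$. Iterating (15),

$$
F(\hat x)-F^*\le4^{-J}\Delta+\frac{704C_0\Gamma_N}{\mu}\sum_{j=1}^J4^{j-J}2^{J-j+2}\le4^{-J}\Delta+\frac{C\,\Gamma_N}\mu .
$$

Finally, $n_0\le9\sqrt{L/\mu}$ gives $J\ge\frac N{18}\sqrt{\mu/L}-1$, and $\frac{\ln4}{18}>\frac1{13}$.

**Error probability analysis.** In each run, $w$ is determined before the run starts, so Theorem 3 applies conditionally on the past. A union bound over the runs gives failure probability at most $6Ne^{-\epsilon'K/12}$. ∎

## 5 Convergence Proof of the Non-Convex Part of Theorem 1

At step $j$, broadcast $x_j$ for $n$ rounds. The resulting $Kn$ reports satisfy Assumption 1, and at most an $\epsilon$ fraction of them is corrupt. Apply Algorithm 2 once to all of them, with $A=0$, $v=0$ and $Kn$ in place of $K$.

By Theorem 3 for a single round of this size, the error $\zeta_j=\hat g_j-\nabla F(x_j)$ satisfies $\|\zeta_j\|^2\le C_0\Gamma_n$, except with probability $6e^{-\epsilon'Kn/12}$. Set $x_{j+1}=x_j-\hat g_j/L$. By smoothness,

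$$
F(x_{j+1})\le F(x_j)-\frac{\|\nabla F(x_j)\|^2}{2L}+\frac{\|\zeta_j\|^2}{2L}.
$$

Summing over $j<J$, using $J\ge N/(2n)$, and taking a union bound proves the claim. ∎

## 6 Proof of Theorem 2

By scaling, take $\nu=1$. We construct corrupted reports and a random true mean $\theta$ whose conditional expectation given the reports is zero.

**The construction.** Let $f=\epsilon K$, and let $\mathcal B$ be a uniformly random subset of $[K]$ of size $f$. Define $a\in\mathbb R^K$ by $a_i=1$ for $i\notin\mathcal B$ and $a_i=-(K-f)/f$ for $i\in\mathcal B$. Then

$$
\langle a,\mathbf 1\rangle=0,\qquad \mathbb E\,a=0,\qquad \tau^2:=\frac1{\|a\|^2}=\frac f{K(K-f)}\ge\frac\epsilon K .
$$

Independently of $\mathcal B$, let $X\in\mathbb R^{K\times d}$ have independent $\mathcal N(0,I_K+\tau^2\mathbf 1\mathbf 1^T)$ columns. Write $X_i$ for its rows, and set $\theta=\tau^2X^Ta$.

Given $\mathcal B$, the pair $(X,\theta)$ is jointly Gaussian and independent across the $d$ coordinates, with $\operatorname{Var}\theta_j=\tau^2$ and $\operatorname{Cov}(X_{ij},\theta_j)=\tau^2a_i$. In particular, $\theta\sim\mathcal N(0,\tau^2I_d)$ is independent of $\mathcal B$. For $i,k\notin\mathcal B$,

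$$
\operatorname{Cov}(X_{ij}-\theta_j,\theta_j)=0,\qquad \operatorname{Cov}(X_{ij}-\theta_j,X_{kj}-\theta_j)=\mathbf 1\{i=k\}.
$$

So, given $\mathcal B$ and $\theta$, the vectors $(X_i-\theta)_{i\notin\mathcal B}$ have exactly the law of honest noise.

**The attacks.** Each value $\vartheta$ of $\theta$ defines an attack, used afresh in every round. The adversary draws $\mathcal B$ and observes the honest noise $(\xi_i)_{i\notin\mathcal B}$. It then draws $(\tilde\xi_i)_{i\in\mathcal B}$ from the conditional law of $(X_i-\theta)_{i\in\mathcal B}$, given $\mathcal B$, $\theta=\vartheta$, and $X_i-\theta=\xi_i$ for $i\notin\mathcal B$. For $i\in\mathcal B$ it reports $\nabla F(y)+\tilde\xi_i$.

By translation equivariance, the bias of the aggregate is the same at every point $y$ and for every $F$. It equals

$$
e(\vartheta)=\mathbb E[\mathrm{Agg}(X)\mid\theta=\vartheta]-\vartheta .
$$

The growth condition on $\mathrm{Agg}$ makes all moments below finite.

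**Two attacks with different biases.** Since $a$ is independent of $X$ and has mean zero, $\mathbb E[\theta\mid X]=0$. Hence $\mathbb E\langle\mathrm{Agg}(X),\theta\rangle=0$, and

$$
\mathbb E\langle e(\theta)-\mathbb Ee(\theta),\theta\rangle=-\mathbb E\|\theta\|^2=-d\tau^2 .
$$

By Cauchy–Schwarz, $\mathbb E\|e(\theta)-\mathbb Ee(\theta)\|^2\ge d\tau^2$. Taking two independent copies of $\theta$, we find two attacks whose biases $e,e'$ satisfy $\|e-e'\|^2\ge2d\tau^2$.

**Two objectives.** Pair the first attack with $x^*=e/\mu$ and the second with $x^*=e'/\mu$. In both cases the aggregate at $y$ has conditional mean $\mu y$. By induction on the rounds, a linear method has the same expected broadcast points and the same expected output in both cases. So in one of them $\|\mathbb E\hat x-x^*\|\ge\|e-e'\|/(2\mu)$. By Jensen's inequality,

$$
\mathbb E\,F(\hat x)-F^*\ge\frac\mu2\cdot\frac{2d\tau^2}{4\mu^2}\ge\frac{\epsilon d}{4\mu K}.\qquad∎
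$$

## Appendix A: Omitted Details from Section 3.1

*Proof of Lemma 1.* Let $g=u-\lambda_{\max}(A)$ and $s=2x^TB^{-2}x/\omega$. Since $r\ge1$, we have $\omega\ge g^{-2}$. Also $x^TB^{-2}x\le x^TB^{-1}x/g\le1/(10g)$. Hence $s\le g/5$.

For $0\le t\le s$,

$$
-\Psi_A'(u+t)=\frac r{(u+t)^2}+\sum_j\int_0^{\lambda_j}\frac{2\,d\lambda}{(u+t-\lambda)^3}\ge\Big(\frac56\Big)^3\omega,
$$

because $u\ge g$ and $u-\lambda\ge g$ throughout the integrals. Therefore $\Psi_A(u+s)\le\frac1\gamma-\frac{125}{216}s\omega$.

Let $B_s=B+sI$. Since $x^TB_s^{-1}x\le\frac1{10}$, the matrix $B_s-xx^T$ is positive definite. By the Sherman–Morrison formula,

$$
\Psi_{A+xx^T}(u+s)=\Psi_A(u+s)+\frac{x^TB_s^{-2}x}{1-x^TB_s^{-1}x}\le\frac1\gamma-\frac{125}{216}s\omega+\frac59s\omega\le\frac1\gamma .
$$

As $\Psi_{A+xx^T}$ is decreasing, $U(A+xx^T)\le u+s$. ∎

## Appendix B: Omitted Details from Section 4

*Proof of Claim 1.* Let $h=z_t-z_{t-1}=-a_t\hat g_t$. We have $P_t=P_{t-1}+a_t$ and $a_t/P_t=2/(t+1)$. Hence

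$$
P_tx_t=P_{t-1}x_{t-1}+a_tz_t,\qquad P_t(x_t-y_t)=a_th,\qquad \frac{La_t^2}{2P_t}\le L\alpha\le\frac14 .
$$

Applying $(L,G)$-smoothness at $y_t$, and then convexity,

$$
\begin{aligned}
P_tF(x_t)&\le P_t\big(F(y_t)+\langle\nabla F(y_t),x_t-y_t\rangle\big)+\tfrac14\|h\|^2+a_tG\|h\|\\
&\le P_{t-1}F(x_{t-1})+a_tF^*+a_t\langle\nabla F(y_t),z_t-x^*\rangle+\tfrac14\|h\|^2+a_tG\|h\| .
\end{aligned}
$$

Substitute $\nabla F(y_t)=\hat g_t-\zeta_t$, and use the identity

$$
a_t\langle\hat g_t,z_t-x^*\rangle=\tfrac12\|z_{t-1}-x^*\|^2-\tfrac12\|z_t-x^*\|^2-\tfrac12\|h\|^2 .
$$

This gives

$$
\Phi_t\le\Phi_{t-1}-a_t\langle\zeta_t,z_{t-1}-x^*\rangle+a_t(\|\zeta_t\|+G)\|h\|-\tfrac14\|h\|^2 .
$$

The last two terms sum to at most $a_t^2(\|\zeta_t\|+G)^2$. ∎
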